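# On a short proof of the approximation bound for history-based policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning agents often compress their history into a recursively updated feature and plan in a model defined on that feature. Patil, Mahajan and Precup bounded the resulting loss of performance by $2(\varepsilon+\gamma\delta\kappa)/(1-\gamma)$. We prove this bound from one estimate of a temporal-difference error and one finite telescoping sum. The proof needs no Bellman equation for the true system, no contraction argument, no occupancy measure and no optimal policy. It applies to general measurable spaces and allows unbounded rewards. A two-state example attains the bound.

## 1 Introduction

Compressing the state of a Markov decision process (MDP) can destroy the Markov property, and features built from the history can recover some of what is lost. Patil, Mahajan and Precup [1] quantified the performance of such features using approximate information states (AIS) [2]. Their main theorem says that a feature which approximately predicts the reward and the next state yields an approximately optimal policy.

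Their proof compares the approximate value function $\hat V$ with the optimal value function, and then with the value function of the deployed policy. Each comparison expands a pair of Bellman equations and solves a sup-norm recursion.

We avoid both recursions by looking at the temporal-difference (TD) error of $\hat V$. Let $\eta$ be the one-step error of the model. The mean TD error is at most $\eta$ under every policy, and at least $-\eta$ under the deployed policy. The discounted TD errors add up to the return minus a constant that does not depend on the policy. Hence no policy gains more than $2\eta/(1-\gamma)$ over the deployed one. The cancellation used here is the classical one behind potential-based reward shaping [8]. Our contribution is to show that it suffices for the full theorem.

Section 2 fixes notation and shows the idea on an example. Section 3 states the results, Section 4 compares the argument with earlier ones, and Section 5 concludes. The complete proof of the theorem is in Appendix A and does not depend on the other appendices.

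## 2 Background and Motivation

Let $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ be an MDP with measurable state and action spaces and $\gamma\in(0,1)$. All given functions and kernels are measurable. Write $H_t=(S_{1:t},A_{1:t-1})$ for the history and $R_t=r(S_t,A_t)$ for the reward. Policies may be randomised and history dependent.

Once a history $h_t$ is fixed, $\mathbb E^\sigma$ denotes expectation for the process that starts from $H_t=h_t$ and follows the policy $\sigma$. The value of $\sigma$ is

$$
V_t^\sigma(h_t)=\sum_{k\ge t}\gamma^{k-t}\,\mathbb E^\sigma R_k. \tag{1}
$$

Values are taken to be well defined, meaning that $\sum_k\gamma^k\,\mathbb E^\sigma|R_k|<\infty$. The optimal value is $V^\star(s)=\sup_\sigma V_1^\sigma(s)$. The ways of continuing from a fixed $h_t$ are exactly the policies started at its last state $s_t$, so

$$
V^\star(s_t)=\sup_\sigma V_t^\sigma(h_t). \tag{2}
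$$

As an example, take $\mathcal S=\mathcal A=\{-1,1\}$, $\varepsilon\ge0$, $\delta\in[0,1]$ and

$$
r(s,a)=s+\varepsilon a,\qquad P(s'\mid s,a)=\tfrac12(1+\delta as'). \tag{3}
$$

Suppose an agent overlooks the effect of its action: it models the reward as $s$ and the next state as uniform. It then assigns the value $s$ to state $s$ and is indifferent between the actions.

The agent's TD error $R_k+\gamma S_{k+1}-S_k$ has conditional mean $(\varepsilon+\gamma\delta)A_k$. The discounted sum of these errors is the return minus $S_1$. So always playing $1$ is optimal, and always playing $-1$ loses exactly $2(\varepsilon+\gamma\delta)/(1-\gamma)$. We found the loss without solving the true dynamic program, and the general proof is the same calculation with inequalities.

## 3 Approximation bounds for history-based feature abstraction

The definitions in this section are those of [1].

### 3.1 Integral probability metrics (IPM)

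**Definition 1** ([3]). Let $\mathfrak F$ be a class of functions on $\mathcal S$, integrable under the distributions being compared. Its IPM and its Minkowski functional are

$$
d_{\mathfrak F}(\nu_1,\nu_2)=\sup_{g\in\mathfrak F}\Big|\int g\,d\nu_1-\int g\,d\nu_2\Big|,
\qquad
\rho_{\mathfrak F}(g)=\inf\{c>0:g/c\in\mathfrak F\}.
$$

When both are finite, applying the first definition to $g/c$ and taking the infimum over admissible $c$ gives

$$
\Big|\int g\,d\nu_1-\int g\,d\nu_2\Big|\le\rho_{\mathfrak F}(g)\,d_{\mathfrak F}(\nu_1,\nu_2). \tag{4}
$$

The usual choices are total variation, Wasserstein distance and maximum mean discrepancy (MMD). For these, $\rho_{\mathfrak F}(g)$ is respectively half the span of $g$, its Lipschitz constant and its reproducing kernel Hilbert space norm.

### 3.2 Approximate information state

**Definition 2.** Features $Z_t=\psi_t(H_t)\in\mathcal Z$ form an *$(\varepsilon,\delta)$-AIS* if they obey a recursion $Z_{t+1}=\hat f(Z_t,S_{t+1},A_t)$ and there are a function $\hat r$ and a kernel $\hat P$ such that, for every history $h_t$ and action $a$, with $z_t=\psi_t(h_t)$:

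- **(P1)** $\;|r(s_t,a)-\hat r(z_t,a)|\le\varepsilon$;
- **(P2)** $\;d_{\mathfrak F}\big(P(\cdot\mid s_t,a),\hat P(\cdot\mid z_t,a)\big)\le\delta$.

Write $g_{z,a}(s')=\hat V(\hat f(z,s',a))$, where $(\hat V,\hat Q)$ solves the approximate dynamic program

$$
\hat Q(z,a)=\hat r(z,a)+\gamma\int g_{z,a}\,d\hat P(\cdot\mid z,a),
\qquad
\hat V(z)=\max_a\hat Q(z,a). \tag{5}
$$

**Definition 3.** Let $\mu(\cdot\mid z)$ be concentrated on $\arg\max_a\hat Q(z,a)$. The *deployed policy* $\pi$ is given by $\pi_t=\mu\circ\psi_t$, and its worst-case loss is

$$
\Delta=\sup_t\,\sup_{h_t}\,\big|V^\star(s_t)-V_t^\pi(h_t)\big|.
$$

In [1], $\hat V$ is also written $\hat V^\mu$. The recursion displayed there for $V_t^\pi$ has a maximum over actions where an average under $\pi$ is intended, and read literally it would give $\Delta=0$. We use the actual performance (1).

A growth condition is needed to exclude spurious solutions of (5). It is implicit in [1], and it is automatic when $\hat V$ is bounded.

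**Assumption 1.** For every starting history and every policy $\sigma$, each $\hat V(Z_n)$ is integrable and

$$
\liminf_{n\to\infty}\ \gamma^n\big(\mathbb E^\sigma\hat V(Z_n)-\mathbb E^\pi\hat V(Z_n)\big)\ge0 .
$$

**Theorem 1** ([1, Theorem 1]). *Let $\kappa=\sup_{z,a}\rho_{\mathfrak F}(g_{z,a})$ be finite. Under Assumption 1,*

$$
\Delta\le2\,\frac{\varepsilon+\gamma\delta\kappa}{1-\gamma}. \tag{6}
$$

See Appendix A for the proof. When $\kappa=\infty$ the bound is vacuous.

The proof uses the maximum in (5) at a single point. It therefore also covers a learnt critic and actor that solve (5) only approximately.

**Corollary 1.** *Let $\hat V$ be any bounded function and $\mu$ any policy on $\mathcal Z$. Define $\hat Q$ by the first equation of (5), and $\kappa$, $\pi$, $\Delta$ as above. Suppose that $\kappa<\infty$ and that $\alpha,\beta\ge0$ satisfy, for all $z$,*

$$
\sup_a\hat Q(z,a)\le\hat V(z)+\alpha,\qquad \int\hat Q(z,a)\,\mu(da\mid z)\ge\hat V(z)-\beta .
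$$

*Then $\Delta\le\big(2\varepsilon+2\gamma\delta\kappa+\alpha+\beta\big)/(1-\gamma)$.*

See Appendix B for the proof. The next two statements show that the constant in (6) is the best possible, and that Assumption 1 asks no more than the original proof does.

**Proposition 1.** *For all $\gamma\in(0,1)$, $\varepsilon\ge0$ and $\delta\in[0,1]$, there is a two-state instance with $\kappa=1$ that attains equality in (6). This holds for total variation, Wasserstein distance and MMD.*

See Appendix C for the proof.

**Proposition 2.** *Let $\kappa<\infty$. Each of the following implies Assumption 1:*

1. *$\hat V$ is bounded;*
2. *the class $\mathfrak F$ is uniformly bounded;*
3. *both $\sup_{t,h_t}|V^\star(s_t)-\hat V(z_t)|$ and $\sup_{t,h_t}|V_t^\pi(h_t)-\hat V(z_t)|$ are finite.*

*If Assumption 1 is omitted, (6) can fail.*

See Appendix D for the proof. Condition 2 is part of the definition of an IPM in [1]. Condition 3 is required by the proof in [1], which passes from $x\le\eta+\gamma x$ to $x\le\eta/(1-\gamma)$ for each of these two suprema.

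## 4 Related Work

### 4.1 AIS and model approximation

Subramanian, Sinha, Seraj and Mahajan [2] proved the corresponding bound for partially observed systems by dynamic programming on histories. The split into a value error and a policy error used in [1] also appears in later work. Bozkurt, Mahajan, Nayyar and Ouyang [4, Lemmas 2 and 3] use it with weighted norms, and Chen [5, Appendix A.1] rederives the AIS bound from two contraction estimates.

### 4.2 Bellman residual bounds

The closest earlier argument is that of Xie and Jiang [7, Lemma 1 and Theorem 2], which refines a bound of Williams and Baird [6]. They control the loss of a greedy policy by telescoping its Bellman residual. For finite spaces, their result yields (6) after one forms the MDP with state $(S_t,Z_t)$ and estimates the residual of $\hat Q$ there. This is the shortest earlier route we know.

Their potential for a stationary policy $\sigma$ is the average of $\hat Q$ under $\sigma$. It changes with the policy, so both the initial values and the residuals must be compared afterwards. We use the single potential $\hat V$ and telescope before taking expectations. The initial values then cancel exactly, and history-dependent competitors need no separate treatment. All three routes share the one-step estimate from (P1) and (P2), and the table lists what each uses beyond it.

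| | Proof in [1] | Route through [7] | Appendix A |
|---|---|---|---|
| Equations for the true system | Bellman equations for $V^\star$ and $V^\pi_t$ | Flow equation for occupancy measures | None |
| Use of optimality | Optimality equation | A stationary optimal policy | The supremum (2) |
| Accumulation of errors | Two sup-norm recursions | Telescoping with two potentials, then comparing them | One finite telescoping sum |

### 4.3 Reward shaping and verification

Identity (9) below is not new. It underlies the reward shaping of Ng, Harada and Russell [8] and the performance difference lemma of Kakade and Langford [9]. Value functions of abstractions have also served as shaping potentials to speed up learning [10]. When $\varepsilon=\delta=0$, our proof reduces to the verification argument of stochastic control, and Assumption 1 plays the role of its usual tail condition [11].

## 5 Conclusion and future work

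The approximation bound of [1] follows from comparing the mean TD errors of two policies and summing over time. The proof needs (P1) and (P2) only along the trajectories of those two policies. A natural next step is to combine it with coverage conditions such as those of [7], in order to bound performance by the average prediction losses used to train an AIS.

## References

1. G. Patil, A. Mahajan and D. Precup. On learning history based policies for controlling Markov decision processes. arXiv:2211.03011, 2022 (the version cited here). Later in *AISTATS*, PMLR 238:3511–3519, 2024.
2. J. Subramanian, A. Sinha, R. Seraj and A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR* 23(12):1–83, 2022.
3. A. Müller. Integral probability metrics and their generating classes of functions. *Advances in Applied Probability* 29(2):429–443, 1997.
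4. B. Bozkurt, A. Mahajan, A. Nayyar and Y. Ouyang. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813, 2024.
5. J. Chen. AURA: Action-gated memory for robot policies at constant VRAM. arXiv:2606.02775, 2026.
6. R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.
7. T. Xie and N. Jiang. Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. arXiv:2003.03924, 2020.
8. A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.
9. S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
10. G. Canonaco et al. On the sample efficiency of abstractions and potential-based reward shaping in reinforcement learning. arXiv:2404.07826, 2024.
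11. O. Hernández-Lerma and J. B. Lasserre. *Discrete-Time Markov Control Processes*. Springer, 1996.

## Appendix

### A Proof for Theorem 1

Put $\eta=\varepsilon+\gamma\delta\kappa$. We must show that $\Delta\le2\eta/(1-\gamma)$.

*Proof.* Fix a history $h_t$ and a policy $\sigma$. For $k\ge t$ let $D_k=R_k+\gamma\hat V(Z_{k+1})-\hat V(Z_k)$. Under any policy,

$$
\mathbb E[D_k\mid H_k,A_k]=r(S_k,A_k)+\gamma\int g_{Z_k,A_k}\,dP(\cdot\mid S_k,A_k)-\hat V(Z_k). \tag{7}
$$

Replace $r(S_k,A_k)$ by $\hat r(Z_k,A_k)$ and $P(\cdot\mid S_k,A_k)$ by $\hat P(\cdot\mid Z_k,A_k)$. By (P1), (P2) and (4), this changes the right side by at most $\eta$. By (5), the result is $\hat Q(Z_k,A_k)-\hat V(Z_k)$, which is never positive and is almost surely zero under $\pi$. Hence

$$
\mathbb E^\sigma D_k\le\eta,\qquad \mathbb E^\pi D_k\ge-\eta. \tag{8}
$$

On every trajectory,

$$
\sum_{k=t}^{n-1}\gamma^{k-t}D_k=\sum_{k=t}^{n-1}\gamma^{k-t}R_k-\hat V(z_t)+\gamma^{n-t}\hat V(Z_n). \tag{9}
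$$

Apply $\mathbb E^\sigma-\mathbb E^\pi$ to (9). The left side is at most $2\eta/(1-\gamma)$ by (8), and the constant $\hat V(z_t)$ cancels. As $n\to\infty$, the last term has nonnegative lower limit by Assumption 1. Thus

$$
V_t^\sigma(h_t)-V_t^\pi(h_t)\le\frac{2\eta}{1-\gamma}.
$$

Taking the supremum over $\sigma$ and using (2) gives $0\le V^\star(s_t)-V_t^\pi(h_t)\le2\eta/(1-\gamma)$. ∎

### B Proof for Corollary 1

*Proof.* Assumption 1 holds because $\hat V$ is bounded. The mean of $\hat Q(Z_k,A_k)-\hat V(Z_k)$ is now at most $\alpha$ under $\sigma$ and at least $-\beta$ under $\pi$. So (8) becomes $\mathbb E^\sigma D_k\le\eta+\alpha$ and $\mathbb E^\pi D_k\ge-\eta-\beta$. The rest of Appendix A applies with $2\eta+\alpha+\beta$ in place of $2\eta$. ∎

### C Proof for Proposition 1

*Proof.* In the MDP (3), take $Z_t=S_t$, $\hat f(z,s',a)=s'$, $\hat r(z,a)=z$ and $\hat P$ uniform. Then (P1) holds, $\hat Q(z,a)=\hat V(z)=z$ solves (5), and $g_{z,a}(s')=s'$.

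Every function on $\{-1,1\}$ has the form $g(s)=u+vs$, and its integrals under $P(\cdot\mid s,a)$ and $\hat P$ differ by $\delta av$. For total variation, and for Wasserstein distance with metric $|s-s'|$, we have $\rho_{\mathfrak F}(g)=|v|$. For MMD with kernel $1+ss'$, we have $\rho_{\mathfrak F}(g)=\sqrt{u^2+v^2}$. In each case (P2) holds with equality and $\kappa=1$.

Always playing $-1$ is greedy for $\hat Q$. By Section 2, this policy loses $2(\varepsilon+\gamma\delta)/(1-\gamma)$. ∎

### D Proof for Proposition 2

*Proof.* Case 1 is immediate. In case 2, let $B$ bound the functions in $\mathfrak F$. Then $|g_{z,a}|\le B\kappa$, so $|\hat V(Z_n)|\le B\kappa$ for all $n>t$, which suffices.

In case 3, let $C$ bound both suprema. By (2),

$$
V_n^\sigma(H_n)-C\le\hat V(Z_n)\le V_n^\pi(H_n)+C. \tag{10}
$$

For every policy $\sigma$, Fubini's theorem shows that $V_n^\sigma(H_n)$ is integrable under $\sigma$ and that

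$$
\gamma^{n-t}\,\mathbb E^\sigma V_n^\sigma(H_n)=\sum_{k\ge n}\gamma^{k-t}\,\mathbb E^\sigma R_k\longrightarrow0 .
$$

In particular, the negative part of $\hat V(Z_n)$ is integrable. Also, (P1), (P2), (4) and (5) give the pointwise inequality

$$
\gamma\int g_{Z_n,A_n}\,dP(\cdot\mid S_n,A_n)\le\hat V(Z_n)-R_n+\eta ,
$$

so $\mathbb E^\sigma\hat V(Z_n)<\infty$ by induction on $n$. This proves integrability. Now (10) yields

$$
\gamma^n\big(\mathbb E^\sigma\hat V(Z_n)-\mathbb E^\pi\hat V(Z_n)\big)\ge\gamma^n\big(\mathbb E^\sigma V_n^\sigma(H_n)-\mathbb E^\pi V_n^\pi(H_n)-2C\big)\longrightarrow0 .
$$

For the last claim, take one state, actions $\{0,1\}$ and $r(s,a)=\hat r(z,a)=a$. With total variation, $\varepsilon=\delta=\kappa=0$. Let $\mathcal Z=\{0,1,2,\dots\}$ and $Z_1=0$. The feature stays at $0$ when $(z,a)=(0,1)$ and otherwise increases by one. Then

$$
\hat V(0)=\frac1{1-\gamma},\qquad \hat V(z)=\frac1{1-\gamma}+\gamma^{-z}\quad(z\ge1)
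$$

solves (5), with $\hat Q(0,0)=\hat Q(0,1)$. The greedy policy that plays $0$ at $z=0$ and $1$ elsewhere loses one unit of reward, whereas the right side of (6) is zero. ∎
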